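# THE SHARP ORDER OF THE STEPSIZE IN THE KULLBACK–LEIBLER PROJECTION ALGORITHM FOR WELL-CONDITIONED NONNEGATIVE LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman projection algorithm for the split feasibility problem allows stepsizes below $2\sigma/\|A\|^2$ when its kernel is $\sigma$-strongly convex. The Kullback–Leibler kernel has $\sigma=1$ only on the unit cube. We determine how much of the stepsize range survives for the problem $Ax=b$, $x\ge0$. We assume that $A$ is entrywise nonnegative, has full column rank $N$ and condition number at most a fixed $\kappa>1$, and that the solution lies in the unit cube. Over this class, the threshold of $\lambda\|A\|^2$ for convergence from every positive initial point has exact order $N^{-1/3}\ln N$. Above a constant multiple of this quantity, and for large $N$, we construct problems with an attracting periodic orbit that passes through the unit cube. The threshold for the parameter of a self-adaptive stepsize has the same order.

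**Keywords.** Bregman projection; Kullback–Leibler distance; Periodic orbit; Self-adaptive stepsize; Split feasibility problem.

## 1. Introduction

Let $A$ be a bounded linear operator between real Hilbert spaces, and let $C$ and $Q$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $\hat x$ with

$$\hat x\in C\quad\text{and}\quad A\hat x\in Q. \tag{1.1}$$

Its standard solver is the CQ algorithm of Byrne [2]. Hao and Zhao [3] studied the Bregman version

$$x_{n+1}=\Pi_C^f(\nabla f)^{-1}\big(\nabla f(x_n)-\lambda_nA^*(I-P_Q)Ax_n\big); \tag{1.2}$$

see also [4]. They assumed that (1.1) is consistent and that $f$ is $\sigma$-strongly convex with a weakly sequentially continuous gradient. They proved weak convergence if $0<\liminf\lambda_n\le\limsup\lambda_n<2\sigma/\|A\|^2$, and also for the self-adaptive choice

$$\lambda_n=\min\Big\{\frac{\rho\sigma\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2},\ \lambda_{n-1}\Big\},\qquad 0<\rho<2. \tag{1.3}$$

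The experiment in [3] uses nonnegative matrices. Its best results come from the Kullback–Leibler (KL) kernel $f(x)=\sum_ix_i\ln x_i$, run with $\sigma=1$ and with $\lambda_n\|A\|^2=1.95$ or $\rho=1.95$. This kernel is 1-strongly convex on $(0,1]^N$, but it is not strongly convex on the orthant, so the theorems of [3] do not cover it. We ask how far they can be extended.

For $C=\mathbb R^N_+$ and $Q=\{b\}$, the KL form of (1.2) is the unnormalized exponentiated gradient method [5],

$$x_{n+1}=x_n\exp\big(-\lambda_nA^*(Ax_n-b)\big), \tag{1.4}$$

with coordinatewise operations. Malitsky and Posch [6, Proposition 2.1] showed that, for any $A\ne0$ and any constant stepsize, a suitably large $b$ makes every solution unstable. The size of the solution must therefore be restricted.

The natural restriction is that the solution $p$ lies in $[0,1]^N$. If $A$ is injective and $p$ is positive, this makes $p$ locally attracting for every $0<\lambda<2/\|A\|^2$. If $A^*A=I$, then (1.4) splits into scalar Ricker maps, and this whole range gives global convergence [7].

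We show that the situation changes as soon as the condition number may exceed 1. Consider all entrywise nonnegative matrices $A$ of full column rank $N$ and condition number at most $\kappa$, and all $b=Ap$ with $p\in[0,1]^N$. Let $\gamma(N,\kappa)$ be the supremum of those $\gamma$ for which (1.4) converges to $p$ on every such problem, from every positive initial point, with every constant stepsize $0<\lambda\le\gamma/\|A\|^2$. Our main result is that, for each $\kappa>1$ and all large $N$,

$$c_1(\kappa)\,\frac{\ln N}{N^{1/3}}\ \le\ \gamma(N,\kappa)\ \le\ c_2(\kappa)\,\frac{\ln N}{N^{1/3}}, \tag{1.5}$$

with positive constants $c_1,c_2$. Thus no positive constant can replace the number 2 in [3] for the KL kernel. This remains true when the initial point also lies in the unit cube, and the failure occurs on an open set of such points.

The closest convergence theorem we know is [6, Theorem 3.4]. It allows arbitrary matrices and uses a Polyak stepsize in a local norm, which differs from (1.3). The lower bound proved there for the stepsize depends on the initial point, and it has order at most $1/N$ when $\|p\|_1$ has order $N$ and $A$ is well conditioned with $\|A\|=1$.

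Iteration (1.4) is also a Ricker competition model with growth rates $\lambda(A^*b)_i$. Whether local stability implies global stability in such models is studied in [8, 9, 10]; in particular, [10] treats the planar case with growth rates at most 2. Any constant bound on the growth rates would confine $\lambda\|A\|^2$ to order $N^{-1/2}$ over our class. The lower bound in (1.5) allows growth rates of order $N^{1/6}\ln N$.

Stable cycles below the local stability threshold were found for logistic regression by Meng et al. [11]. Our cycle is a pulse travelling around a ring, an idea familiar from excitable media [12].

Section 2 contains the tools on gradient flows. Section 3 proves the lower bound in (1.5), in a form that depends only on $\|p\|^2$. Section 4 constructs the periodic orbit and proves its stability. Section 5 treats the stepsize (1.3).

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_+=\max\{t,0\}$. Functions of vectors and inequalities between vectors are coordinatewise. For an index set $J$, the vector $x^J$ agrees with $x$ on $J$ and vanishes on the complement $J^c$.

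Let $F:\mathbb R^N\to\mathbb R$ be convex and of class $C^2$. Its Moreau envelope

$$\Phi(w)=\min_u\{F(u)+\tfrac12\|w-u\|^2\}$$

has a 1-Lipschitz gradient. The minimizer $u=\operatorname{prox}_F(w)$ satisfies $\nabla\Phi(w)=w-u=\nabla F(u)$. By convexity, $\Phi\ge F-\frac12\|\nabla F\|^2$.

We denote by $\varphi_t$ the flow of $\dot w=-\nabla F(w)$. It is defined for all $t\ge0$, it is nonexpansive, and $\|\nabla F\|$ does not increase along it. We use the following form of an estimate of Brézis [13].

**Lemma 2.1.** *For all $w,u\in\mathbb R^N$ and $t>0$,*

$$\|\nabla F(\varphi_tw)\|^2\le\|\nabla F(u)\|^2+\|w-u\|^2/t^2.$$

*Proof.* Differentiation and convexity show that

$$\tfrac12\|\varphi_tw-u\|^2+t\big(F(\varphi_tw)-F(u)\big)+\tfrac{t^2}2\|\nabla F(\varphi_tw)\|^2$$

is nonincreasing in $t$. By the gradient inequality at $u$, its first two terms add up to at least $-\frac{t^2}2\|\nabla F(u)\|^2$. □

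The next lemma says that explicit gradient steps preserve closeness to an almost stationary point, with no loss in the number of steps. It needs no Lipschitz bound on $\nabla F$. The first part of its proof is in the spirit of the a posteriori estimates in [14].

**Lemma 2.2.** *Let $0<\lambda\le1$. For $k\le j<n$, let $w_{j+1}=w_j-\lambda_j\nabla F(w_j)$ with $\lambda/2\le\lambda_j\le\lambda$. Suppose that*

$$\lambda^2\sum_{j=l}^{l'}\|\nabla F(w_j)\|^2\le\delta^2\big(1+\lambda(l'-l)\big)\qquad(k\le l\le l'\le n), \tag{2.1}$$

*and that some $u$ satisfies $\|w_k-u\|\le\delta$ and $\|\nabla F(u)\|\le\delta$. Then some $u'$ satisfies $\|w_n-u'\|\le4\delta$ and $\|\nabla F(u')\|\le16\delta$.*

*Proof.* First we compare the iteration with the flow. Put $g_j=\nabla F(w_j)$ and $t_j=\sum_{k\le i<j}\lambda_i$. Let $w(t)=w_j-(t-t_j)g_j$ on $[t_j,t_{j+1}]$, and let $\tilde w(t)=\varphi_{t-t_l}w_l$. For $j\ge l$ and $t$ in this interval, convexity gives

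$$\begin{aligned}
\tfrac12\tfrac{d}{dt}\|w-\tilde w\|^2&=\langle g_j,\tilde w-w\rangle+\langle\nabla F(\tilde w),w-\tilde w\rangle\\
&\le F(w)-F(w_j)+(t-t_j)\|g_j\|^2\\
&\le(t-t_j)\langle g_j-g_{j+1},g_j\rangle .
\end{aligned}$$

The last inner product is at most $\frac32\|g_j\|^2+\frac12\|g_{j+1}\|^2$. Integrating and using (2.1), we get

$$\|w_{l'}-\varphi_{t_{l'}-t_l}w_l\|^2\le2\delta^2\big(1+\lambda(l'-l)\big). \tag{2.2}$$

Let $\nu=\lceil1/\lambda\rceil$. If $n-k<\nu$, then $u'=\varphi_{t_n}u$ has the required properties, by (2.2) and nonexpansiveness.

Otherwise, take the largest $r\ge0$ with $(2^{r+1}-1)\nu\le n-k$. Divide the steps into consecutive blocks numbered $r,r-1,\dots,0$, where block $i<r$ has $2^i\nu$ steps. Block $r$ then has between $2^r\nu$ and $3\cdot2^r\nu$ steps. The stepsizes in block $i$ have sum $T_i\ge2^{i-1}$.

Let $u_i$ be the image under $\varphi_{T_i}$ of the iterate at the beginning of block $i$. By (2.2), its squared distance from the iterate at the end of that block is at most $14\cdot2^i\delta^2$. Lemma 2.1 therefore gives

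$$\|\nabla F(u_r)\|^2\le5\delta^2,\qquad \|\nabla F(u_i)\|^2\le\|\nabla F(u_{i+1})\|^2+112\cdot2^{-i}\delta^2\quad(i<r).$$

Hence $\|\nabla F(u_0)\|^2\le229\delta^2$ and $\|w_n-u_0\|^2\le14\delta^2$, and we take $u'=u_0$. □

## 3. Convergence below the Threshold

Fix $\kappa>1$. We work with the following class of problems.

**Condition 3.1.** (1) The matrix $A\in\mathbb R^{M\times N}$ has nonnegative entries and full column rank, and the ratio of its largest and smallest singular values is at most $\kappa$. (2) $b=Ap$ with $p\in[0,1]^N$.

**Algorithm 3.1** (KL projection algorithm). Choose $x_1\in(0,\infty)^N$ and iterate (1.4) with stepsizes $\lambda_n>0$.

**Theorem 3.1.** *There is $c_1=c_1(\kappa)>0$ with the following property. Let Condition 3.1 hold, and let $s\ge\max\{2,\|p\|^2\}$. Suppose that $\lambda/2\le\lambda_n\le\lambda$ for all large $n$, where*

$$0<\lambda\|A\|^2\le c_1s^{-1/3}\ln s.$$

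*Then every sequence generated by Algorithm 3.1 satisfies $\sum_n\|x_n-p\|^2<\infty$. In particular, $x_n\to p$.*

We prepare the proof with some notation and three lemmas. After rescaling and discarding finitely many terms, we may assume that $\|A\|=1$ and that $\lambda/2\le\lambda_n\le\lambda$ for all $n$. The matrix $B=A^*A$ has nonnegative entries and spectrum in $[\kappa^{-2},1]$. Put

$$\varepsilon=(400\kappa)^{-2},\qquad E=\frac{\ln(1/\lambda)}{4\lambda},\qquad K=2\kappa^2e^{\lambda E}=2\kappa^2\lambda^{-1/4}.$$

Since $\ln s\le6s^{1/6}$, we have $\lambda\le6c_1s^{-1/6}$. For $c_1\le1/6$, this gives $\ln s\le6\ln(1/\lambda)$, and so $s^{1/3}\le24c_1E$. We can therefore choose $c_1$, depending only on $\kappa$, so that

$$\lambda\le\tfrac12,\qquad\lambda K^2\le\varepsilon,\qquad\|p\|^2\le\varepsilon E^3. \tag{3.1}$$

Let $S=B^{1/2}$ and change variables by $x=\exp(Sw)$. For an index set $J$, define

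$$F_J(w)=\sum_{j\in J}e^{(Sw)_j}-\langle p,Sw\rangle,\qquad a^J=\min\{x^J,2\}-p,\qquad z^J=(x^J-2)_+ .$$

Note that $a^J$ equals $-p$ on $J^c$. We omit $J$ when it contains all indices, and a subscript $n$ means evaluation at $x_n$. The function $F_J$ is convex, $F\ge0$, and

$$\nabla F_J(w)=S(x^J-p)=S(a^J+z^J),\qquad w_{n+1}=w_n-\lambda_n\nabla F(w_n).$$

We have $|a^J|\le|x^J-p|$, and $a^J$ is a 2-Lipschitz function of $w$. Consequently,

$$\|a^J(w)\|\le\kappa\|\nabla F_J(u)\|+2\|w-u\|\qquad\text{for all }w,u. \tag{3.2}$$

**Lemma 3.1.** *The sequence $\{x_n\}$ is bounded, and $\sum_{j\le n}\lambda_j(x_j-p)=O(\sqrt n)$.*

*Proof.* Since $B$ has nonnegative entries and $B_{ii}\ge\kappa^{-2}$,

$$x_{n+1,i}\le x_{n,i}\exp\big(\lambda(Bp)_i-\tfrac12\lambda\kappa^{-2}x_{n,i}\big).$$

The right side is a bounded function of $x_{n,i}>0$. Next, convexity and $F\ge0$ give

$$\|w_{n+1}-w_1\|^2\le\|w_n-w_1\|^2+2\lambda F(w_1)+\lambda^2\|x_n-p\|^2.$$

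Hence $\sum_{j\le n}\lambda_j(x_j-p)=S^{-1}(w_1-w_{n+1})=O(\sqrt n)$. □

Put $d_n=B(p-x_n)_+$. Then $0\le d_n\le Bp$, and $\|d_n\|\le\|a_n^J\|$ for every $J$. Define

$$\psi(t)=\int_0^t\frac{(r-2)_+}{r}\,dr,\qquad\Psi_J(x)=\sum_{j\in J}\psi(x_j).$$

We have $0\le\psi(t)\le(t-2)_+$, and $a_j\ge1$ wherever $z_j>0$. Therefore

$$0\le\Psi_J(x)\le\|a^J\|\,\|z^J\|. \tag{3.3}$$

**Lemma 3.2.** *If $d_{n,j}\le E$ for all $j\in J$, then*

$$K\big(\Psi_J(x_{n+1})-\Psi_J(x_n)\big)\le\lambda_n\big(K^2\|a_n^J\|^2-\|z_{n+1}^J\|^2\big). \tag{3.4}$$

*Proof.* Fix $j\in J$ and write $d=d_{n,j}$, $z=z_{n,j}$ and $z'=z_{n+1,j}$. Nonnegativity of $B$ gives

$$\ln x_{n+1,j}-\ln x_{n,j}\le\lambda_n(d-\kappa^{-2}z).$$

In particular, $z'\le(z+2)e^{\lambda d}-2\le e^{\lambda E}(z+2\lambda d)$. Since $\lambda\le\frac12$, it follows that $d-\kappa^{-2}z\le2d-2z'/K$.

The function $y\mapsto\psi(e^y)$ is convex with derivative $(e^y-2)_+$. Thus

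$$\psi(x_{n+1,j})-\psi(x_{n,j})\le\lambda_nz'(2d-2z'/K)\le\lambda_n\big(Kd^2-z'^2/K\big).$$

Summation over $j\in J$ proves (3.4). □

We now use the Moreau envelope $\Phi_J$ of $F_J$ as a Lyapunov function, as is done for subgradient methods in [15]. For a given $J$, put

$$u_n=\operatorname{prox}_{F_J}(w_n),\qquad v_n=w_n-u_n=\nabla F_J(u_n),\qquad\beta_n=\langle\nabla F_J(w_n),v_n\rangle.$$

Monotonicity of $\nabla F_J$ gives $\beta_n\ge\|v_n\|^2$. By (3.2),

$$\|a_n^J\|^2\le9\kappa^2\beta_n. \tag{3.5}$$

**Lemma 3.3.** *Suppose that $d_{n,j}\le E$ for all $j\in J$ and all large $n$. Then, with terms $O(1)$ that are bounded in $n$,*

$$\sum_{l\le n}\lambda_l\|z_l^J\|^2\le18\kappa^2K^2\sum_{l\le n}\lambda_l\beta_l+O(1), \tag{3.6}$$

$$\sum_{l\le n}\lambda_l\beta_l\le2\sum_{l\le n}\lambda_l\langle Bp,x_l^{J^c}\rangle+O(1). \tag{3.7}$$

*Proof.* To get (3.6), sum (3.4) and use $\Psi_J\ge0$, $\lambda_{l+1}\le2\lambda_l$ and (3.5).

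For $\xi\ge0$ we have $B\xi\ge0$, and hence $F_J(w-S\xi)\le F_J(w)+\langle Bp,\xi\rangle$ for all $w$. The envelope $\Phi_J$ inherits this inequality. Since

$$w_{l+1}=w_l-\lambda_l\nabla F_J(w_l)-\lambda_lSx_l^{J^c}$$

and $\nabla\Phi_J$ is 1-Lipschitz, we obtain

$$\Phi_J(w_{l+1})\le\Phi_J(w_l)-\lambda_l\beta_l+\lambda\lambda_l\big(\|a_l^J\|^2+\|z_l^J\|^2\big)+\lambda_l\langle Bp,x_l^{J^c}\rangle.$$

The numbers $\Phi_J(w_l)\ge-\|x_l\|_1-\frac12\|x_l^J-p\|^2$ are bounded below, by Lemma 3.1. By (3.5) and (3.6), the terms containing $a_l^J$ and $z_l^J$ sum to at most $27\kappa^2\lambda K^2\sum_{l\le n}\lambda_l\beta_l+O(1)$. As $27\kappa^2\lambda K^2\le\frac12$, summation gives (3.7). □

*Proof of Theorem 3.1.* First, we find an iterate close to an almost stationary point of $F$. Take $J=\{j:(Bp)_j\le E\}$. Lemma 3.3 applies because $d_n\le Bp$. From $\|Bp\|^2\le\varepsilon E^3$ we get

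$$|J^c|\le\varepsilon E,\qquad\sum_{i\in J^c}(Bp)_i\le\varepsilon E^2.$$

Consider the $\lambda_n$-weighted averages of $\beta_n$, $\|x_n^{J^c}\|_1$ and $\|z_n^J\|^2$. By Lemmas 3.1 and 3.3, their upper limits are at most $2\varepsilon E^2$, $\varepsilon E$ and $36\kappa^2\varepsilon K^2E^2$, respectively. All three sequences are nonnegative, so there is an index $k$ with

$$\beta_k\le8\varepsilon E^2,\qquad\|x_k^{J^c}\|_1\le4\varepsilon E,\qquad\|z_k^J\|^2\le144\kappa^2\varepsilon K^2E^2.$$

In particular,

$$\|z_k\|\le\|z_k^J\|+\|x_k^{J^c}\|\le KE. \tag{3.8}$$

Let $u=\operatorname{prox}_F(w_k)$ and $v=w_k-u=\nabla F(u)$. Convexity of $F_J$ gives

$$F_J(w_k)-F_J(u_k)\le\beta_k,\qquad F_J(u_k)-F_J(u)\le\langle v_k,v-v_k\rangle\le\tfrac14\|v\|^2.$$

The function $F-F_J$ is convex with gradient $Sx^{J^c}$. Therefore

$$\|v\|^2\le F(w_k)-F(u)\le\beta_k+\tfrac14\|v\|^2+\|x_k^{J^c}\|\,\|v\|.$$

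It follows that $\|v\|^2\le2\beta_k+2\|x_k^{J^c}\|^2\le48\varepsilon E^2$, and so

$$\|w_k-u\|=\|\nabla F(u)\|\le7\sqrt\varepsilon\,E. \tag{3.9}$$

Next, we show that $\|a_n\|\le E$ for all $n\ge k$. Suppose otherwise, and let $n\ge k$ be the first index with $E':=\|a_n\|>E$. For $k\le j<n$ we have $\|d_j\|\le\|a_j\|\le E$, so (3.4) holds at time $j$ for the full index set.

For these $j$, we also have $\Psi(x_j)\le KE^2$. If $\|z_j\|\le KE$, this follows from (3.3). If $\|z_j\|>KE$, then $j>k$ by (3.8), and (3.4) gives $\Psi(x_j)\le\Psi(x_{j-1})$, so induction applies.

For $k<l\le l'\le n$, summing (3.4) from $l-1$ to $l'-1$ now yields

$$\frac\lambda2\sum_{j=l}^{l'}\|z_j\|^2\le K^2E^2\big(1+\lambda(l'-l+1)\big).$$

By (3.8), this also holds for $l=k$. Since $\|\nabla F(w_j)\|^2\le2E'^2+2\|z_j\|^2$ for $k\le j\le n$, we conclude that

$$\lambda^2\sum_{j=l}^{l'}\|\nabla F(w_j)\|^2\le12\lambda K^2E'^2\big(1+\lambda(l'-l)\big).$$

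By (3.1) and (3.9), Lemma 2.2 applies with $\delta=7\sqrt\varepsilon\,E'$. Then (3.2) gives

$$E'=\|a_n\|\le(16\kappa+8)\delta\le168\kappa\sqrt\varepsilon\,E'<E',$$

which is a contradiction.

Finally, we have $\|d_n\|\le E$ for all $n\ge k$, so Lemma 3.3 applies to the full index set. For this set, $J^c$ is empty and (3.7) gives $\sum_n\beta_n<\infty$. By (3.5) and (3.6), the sequence $x_n-p=a_n+z_n$ is square summable. □

**Remark 3.1.** Taking $s=N\ge2$ gives the lower bound in (1.5). If $p$ has at most $s\ge2$ nonzero coordinates, the theorem applies with that $s$, whatever the dimension.

**Remark 3.2.** The sign assumption cannot be dropped. Let $B=\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix}$ with $0<\theta<1$, let $p=0$, and fix any $\lambda>0$. Suppose that $y=\ln x$ has $y_1$ sufficiently large and $-2y_1/\theta\le y_2\le0$. The next iterate $y'$ satisfies

$$y_2'\ge\tfrac12\lambda\theta e^{y_1}\ge2y_1,\qquad-\lambda e^{y_1}\le y_1'\le0.$$

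The same conditions thus hold with the coordinates exchanged, and the sequence is unbounded.

## 4. Attracting Periodic Orbits above the Threshold

**Theorem 4.1.** *For every $\kappa>1$, there are $c_2$ and $N_0$ with the following property. Let $N\ge N_0$ and $\gamma\ge c_2N^{-1/3}\ln N$. Then there are $A$ and $b$ satisfying Condition 3.1, with $p\in(0,1]^N$, such that Algorithm 3.1 with $\lambda_n=\gamma/\|A\|^2$ has a nonconstant, asymptotically stable periodic orbit that meets $(0,1)^N$. In particular, the algorithm fails to converge for a nonempty open set of initial points in the unit cube.*

Fix $\theta\in(0,\frac14]$ with $(1+2\theta)/(1-2\theta)\le\kappa^2$. In what follows, $q$ is an integer that is sufficiently large in terms of $\theta$, and $o(1)$ refers to $q\to\infty$. Put

$$R=\frac{3\ln q}\theta,\quad\lambda=\frac Rq,\quad X=\frac{q^3}{eR},\quad\tau=\Big\lfloor\frac{\theta X}4\Big\rfloor,\quad m=\Big\lceil\frac{15q}\theta\Big\rceil,\quad T=m\tau.$$

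Then $\lambda=o(1)$ and $3qX\le T\le4qX\le q^4$.

Take $m$ coordinates, called hubs and indexed by $i\in\mathbb Z/m\mathbb Z$. Between hubs $i$ and $i+1$, place a group $G_i$ of $q^2$ further coordinates. With $\mathbf e_l$ denoting the coordinate vectors, let $A$ have the rows

$$\sqrt\theta\,(q^{-1}\mathbf e_i+\mathbf e_j)\quad(i\text{ a hub},\ j\in G_{i-1}\cup G_i),\qquad\sqrt{1-2\theta}\,\mathbf e_l\quad(l\text{ any coordinate}).$$

The matrix $B=A^*A$ has unit diagonal. Its other nonzero entries equal $\theta/q$ and join each hub to its two adjacent groups. Thus $B-I$ is the sum of two matrices, each a direct sum of stars of norm $\theta$. Hence $\|B-I\|\le2\theta$, and $A$ satisfies Condition 3.1(1).

Let $p$ equal $q\bar U$ at the hubs and $1-2\theta\bar U$ elsewhere, with $\bar U$ to be chosen. We look for an orbit in which, at time $n$, hub $i$ has value $qU(n-i\tau)$ and each coordinate of $G_i$ has value $V(n-i\tau)$. Here $U$ and $V$ are positive $T$-periodic sequences. Iteration (1.4) with stepsize $\lambda$ reduces to

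$$\ln V(n+1)=\ln V(n)+\lambda\big[1-V(n)-\theta U(n)-\theta U(n-\tau)\big], \tag{4.1}$$

$$\ln U(n+1)=\ln U(n)+RH(n), \tag{4.2}$$

where

$$H(n)=(1-4\theta^2)\bar U-U(n)+\theta\big(1-V(n)\big)+\theta\big(1-V(n+\tau)\big).$$

In the orbit below, a spike at one hub drives its adjacent groups almost to zero. This lets the next hub grow until it spikes in turn.

**Lemma 4.1.** *Equations (4.1)–(4.2) have a positive $T$-periodic solution, with $0<\bar U\le1/q$, such that*

$$\frac X2\le U(0)\le2X,\quad U(-1)=\frac1R,\quad U(-2)\le\frac2{Rq^3},\quad U(-k)\le q^{-5}\ \ (3\le k<T), \tag{4.3}$$

*and*

$$V\le1,\qquad V(n)\le q^{-3}\ \ (1\le n\le\tau),\qquad V(n)\ge1-\frac1q\ \ (T-q-1\le n\le T). \tag{4.4}$$

*Proof.* Let $\mathcal U$ be the compact convex set of nonnegative $T$-periodic sequences satisfying (4.3). For $U\in\mathcal U$, let $\bar U$ be its mean. The sum of $U$ over a period lies in $[X/2,3X]$, so

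$$\frac1{8q}\le\bar U\le\frac1q. \tag{4.5}$$

We construct a continuous self-map of $\mathcal U\times[1-1/q,1]$.

First, given $(U,V(0))$ in this set, solve (4.1) for $V(1),\dots,V(T)$. We verify (4.4). The bound $V\le1$ holds because $ve^{\lambda(1-v)}\le1$ on $(0,1]$. For $1\le n\le\tau$,

$$\ln V(n)\le\lambda\tau-\tfrac12\lambda\theta X\le-\frac{\theta q^2}{4e},$$

which gives the second bound.

For the third bound, put $Z=-\ln V\ge0$. Then $Z(\tau+1)\le1+6\lambda\theta X\le2\lambda X$. For $\tau<n\le T-2$,

$$Z(n+1)\le\chi(Z(n)),\qquad\chi(t)=t-\lambda(1-e^{-t})+\lambda q^{-3}.$$

The function $\chi$ is increasing on $[0,\infty)$, and $\chi(t)\le t-\frac\lambda4\min\{t,1\}$ for $t\ge q^{-2}$. Hence $Z$ enters $[0,q^{-2}]$ within $8X+8\lambda^{-1}\ln q+2\le9X$ steps after time $\tau+1$, and it stays there through time $T-1$. Since $T\ge3qX$, this covers $T-q-1\le n\le T-1$. In the last step,

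$$Z(T)\le q^{-2}+\lambda\theta(R^{-1}+q^{-5})\le1/q.$$

This proves (4.4).

Next, extend $V(0),\dots,V(T-1)$ periodically and form $H$ from $U$, $V$ and $\bar U$. Define a positive $T$-periodic sequence $\tilde U$ by

$$\tilde U(-1)=1/R,\qquad\ln\tilde U(n+1)-\ln\tilde U(n)=RH(n)\quad(-T<n\le-1).$$

For $n=-1,-2,-3$, the bounds (4.4) and (4.5) give $|H(n)-\theta+U(n)|\le2/q$. Since $e^{\theta R}=q^3$ and $R/q=o(1)$, we obtain, uniformly in the data,

$$\tilde U(0)=(1+o(1))X,\qquad\tilde U(-2)=\frac{1+o(1)}{Rq^3},\qquad\tilde U(-3)=\frac{1+o(1)}{Rq^6}.$$

For $4\le k<T$, we have $H(-k)\ge\frac34\bar U-q^{-5}>0$, and so $\tilde U(-k)\le\tilde U(-3)$. Thus $\tilde U\in\mathcal U$.

Finally, Brouwer's theorem gives a fixed point of $(U,V(0))\mapsto(\tilde U,V(T))$. At this point, (4.1) holds for all $n$, and (4.2) holds for $n\not\equiv0\pmod T$. Summing (4.1) over a period shows that $V$ has mean $1-2\theta\bar U$. Therefore $H$ has mean zero, and the remaining equation in (4.2) follows from the others. □

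We chose $RU(-1)=1$ so that each hub passes through the critical point of its own update just before it spikes. This is what makes the orbit attracting.

**Lemma 4.2.** *Every eigenvalue of the derivative of the $T$-step map along this orbit has modulus less than 1.*

*Proof.* In logarithmic coordinates, one step has derivative $I-\lambda B\operatorname{diag}(x_n)$. Write $U_i(n)=U(n-i\tau)$ and $V_i(n)=V(n-i\tau)$.

Two complementary subspaces are invariant. The first consists of the vectors that vanish at the hubs and have sum zero on each group. There the derivative multiplies group $G_i$ by $1-\lambda V_i(n)\in(0,1)$, and the claim holds.

The second consists of the vectors that are constant on each group. Denote the value at hub $i$ by $\xi_i$ and the value on $G_i$ by $\eta_i/q$. With the right sides evaluated at time $n$, the linearized iteration is

$$\begin{aligned}
\xi_i(n+1)&=(1-RU_i)\xi_i-\theta\lambda(V_{i-1}\eta_{i-1}+V_i\eta_i),\\
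\eta_i(n+1)&=(1-\lambda V_i)\eta_i-\theta R(U_i\xi_i+U_{i+1}\xi_{i+1}).
\end{aligned}$$

Suppose that there is an eigenvalue $\zeta$ with $|\zeta|\ge1$. Then this system has a nonzero complex solution on $\mathbb Z$ that is multiplied by $\zeta$ in each period. Put $\omega=|\zeta|^{1/T}\ge1$ and

$$\hat\xi(n)=\sum_{i=0}^{m-1}\omega^{-n-i\tau}|\xi_i(n+i\tau)|,\qquad\hat\eta(n)=\sum_{i=0}^{m-1}\omega^{-n-i\tau}|\eta_i(n+i\tau)|.$$

The summands are $m$-periodic in $i$ and $T$-periodic in $n$. The triangle inequality gives

$$\hat\xi(n+1)\le|1-RU(n)|\,\hat\xi(n)+\theta\lambda\big[(V\hat\eta)(n)+(V\hat\eta)(n+\tau)\big], \tag{4.6}$$

$$\hat\eta(n+1)\le(1-\lambda V(n))\,\hat\eta(n)+\theta R\big[(U\hat\xi)(n)+(U\hat\xi)(n-\tau)\big]. \tag{4.7}$$

Let $P=\sum RU\hat\xi$ and $P'=\sum\lambda V\hat\eta$, with sums over one period. Summing (4.7) gives $P'\le2\theta P$. Since $RU(n)\le1$ for $n\not\equiv0$, summing (4.6) gives $P\le2RU(0)\hat\xi(0)+2\theta P'$. As $4\theta^2\le\frac14$ and $RU(0)\le q^3$, it follows that

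$$P\le3q^3\hat\xi(0). \tag{4.8}$$

By (4.6), the positive increments of $\hat\xi$ over a period total at most $P+2\theta P'\le2P$. Also $\hat\xi(-1)\le P$. By (4.7), the positive increments of $\hat\eta$ total at most $P/2$. Moreover, $\min\hat\eta\le P'\le P/2$, because $\sum\lambda V\ge R/2\ge1$. Hence

$$\hat\xi\le3P,\qquad\hat\eta\le P. \tag{4.9}$$

Now iterate (4.7) over the $q$ steps $n=-q-1,\dots,-2$, on which $V\ge\frac12$. By (4.3), (4.9) and $e^{-R/2}\le q^{-6}$,

$$\hat\eta(-1)\le e^{-R/2}P+3\theta P\big(2q^{-3}+2Rq^{-4}\big)\le2q^{-3}P.$$

At $n=-1$, the first term of (4.6) vanishes. Since $V(\tau-1)\le q^{-3}$, we get

$$\hat\xi(0)\le\theta\lambda\big(2q^{-3}P+q^{-3}P\big)\le\lambda q^{-3}P.$$

Thus (4.8) gives $P\le3\lambda P$. For large $q$ this forces $P=0$, and then (4.9) shows that the solution is zero. This is a contradiction. □

*Proof of Theorem 4.1.* By Lemmas 4.1 and 4.2, the problem above has $p$ in the unit cube with positive coordinates, and it has a nonconstant, asymptotically stable periodic orbit. At time $n=1$, every hub has value at most $q^{-4}$, by (4.3). Also $V<1$, by (4.1) and $U>0$. The orbit therefore meets the open unit cube.

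The dimension is $m(q^2+1)\le32q^3/\theta$. Given a large $N$, take $q=\lfloor(\theta N/32)^{1/3}\rfloor$. Enlarge $A$ to $N$ columns by a direct sum with an identity matrix. Give $p$ and the orbit the value $\frac12$ in the new coordinates, where the one-step derivative is $1-\lambda/2$. All the properties above are preserved, and

$$\lambda\|A\|^2\le(1+2\theta)\frac{3\ln q}{\theta q}\le c_2N^{-1/3}\ln N$$

for a constant $c_2$ depending only on $\theta$.

Finally, (1.4) is invariant under the substitution

$$(x,p,b,\lambda)\mapsto(tx,tp,tb,\lambda/t),\qquad t>0. \tag{4.10}$$

Taking $t=\lambda\|A\|^2/\gamma\le1$ gives the required stepsize. □

Theorems 3.1 and 4.1 together prove (1.5).

**Remark 4.1.** The failure also occurs for sufficiently thin boxes $Q$ centred at $b$; boxes are the sets used in the experiment of [3]. By Lemma 4.2, a point of the orbit has arbitrarily small compact neighbourhoods that the $T$-step map sends into their interiors. Fix one that lies in the open cube and does not contain $p$. As the box shrinks, $P_Q$ tends uniformly to the constant map $b$. For a thin box, the neighbourhood is therefore still mapped into itself, and it contains no solution. The iterates starting there do not converge to a solution.

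## 5. Self-Adaptive Stepsize

We now show that the rule (1.3), with $\sigma=1$, has a threshold of the same order.

**Algorithm 5.1** (KL projection algorithm with self-adaptive stepsize). Fix $\rho>0$ and $\lambda_0\in(0,\infty]$, and choose $x_1\in(0,\infty)^N$. Stop if $Ax_n=b$. Otherwise apply (1.4) with

$$\lambda_n=\min\{\rho\,r(x_n),\lambda_{n-1}\},\qquad r(x)=\frac{\|Ax-b\|^2}{\|A^*(Ax-b)\|^2}.$$

**Theorem 5.1.** *Fix $\kappa>1$ and $\lambda_0\in(0,\infty]$, and let $c_1,c_2,N_0$ be as in Theorems 3.1 and 4.1.*

*(i) Suppose that Condition 3.1 holds, $s\ge\max\{2,\|p\|^2\}$ and $\rho\le c_1\kappa^{-2}s^{-1/3}\ln s$. Then Algorithm 5.1 stops at $p$ or converges to $p$ from every positive initial point.*

*(ii) Suppose that $N\ge N_0$ and $\rho\ge c_2N^{-1/3}\ln N$. Then, for some problem satisfying Condition 3.1 and some positive initial point, Algorithm 5.1 generates a nonconstant periodic sequence.*

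*Proof.* Under Condition 3.1, we have $1\le\|A\|^2r(x)\le\kappa^2$ for $x\ne p$.

(i) If the algorithm does not stop, then $\{\lambda_n\}$ is nonincreasing and has a positive limit. Also $\lambda_n\|A\|^2\le\rho\kappa^2$ for $n\ge1$. Theorem 3.1 applies with $\lambda=\lambda_{n_0}$ for a sufficiently large $n_0$.

(ii) Take the problem and the orbit of Theorem 4.1 with $\gamma=\rho$. Multiply $A$ and $b$ by a common factor so that $\rho\kappa^2/\|A\|^2\le\lambda_0$. The same points still form an orbit for the stepsize $\lambda=\rho/\|A\|^2$.

Let $x_1$ minimize $r$ on this orbit, and put $\lambda'=\rho\,r(x_1)$. Then $\lambda\le\lambda'\le\lambda_0$. Apply (4.10) with $t=\lambda/\lambda'$. This preserves Condition 3.1 and the values of $r$ along the orbit, and it changes the stepsize to $\lambda'$. Started at $tx_1$, Algorithm 5.1 therefore selects $\lambda_n=\lambda'$ for every $n$ and follows the periodic orbit. □

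**Remark 5.1.** Since $N^{-1/3}\ln N\to0$, Theorems 4.1 and 5.1(ii) rule out every fixed positive value of $\lambda\|A\|^2$ or $\rho$, including $1.95$, in sufficiently high dimension. The matching convergence results concern $C=\mathbb R^N_+$ and $Q=\{b\}$ under Condition 3.1. We have not determined the optimal dependence of the constants on $\kappa$.
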